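# A ONE-STEP PROOF OF THE CONVERGENCE BOUND FOR THE EQUAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, direct proof of the convergence result of Ali, Kennington, and Shetty for the equal flow problem. Their result bounds the best value found by the projected subgradient algorithm when a lower bound replaces the optimal value in Polyak's step size. It assumes bounded subgradients and step multipliers in a closed subinterval of (0, 2). The usual proofs establish a decrease in the distance to an optimum and accumulate it over many iterations. We select the iterate that minimizes a penalized distance and examine only the step taken from it. The step multiplier and the norm of the subgradient cancel, and the bound follows. The expansion of the squared distance is classical; the simplification lies in the argument built around it.

## KEY WORDS

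Equal Flow Problem

Subgradient Optimization

Polyak Step Size

## I. INTRODUCTION

This paper gives a simpler proof of the principal theorem of Ali, Kennington, and Shetty [1, Proposition 12]. Those authors treat a minimal cost network flow problem in which designated pairs of arcs must carry the same flow. They adjust the common flows by subgradient steps. The standard step size calls for the optimal cost, which is unavailable, so they substitute a lower bound. Their theorem says how much accuracy this substitution can lose.

### 1.1 Problem Description

Let $A$ be a node-arc incidence matrix, and let $b$, $c$, and $u$ be the requirements, costs, and finite capacities. The equal flow problem with $K$ pairs is

$$\text{Minimize } cx \quad \text{s.t.}\quad Ax=b,\quad 0\le x\le u,\quad x_k=x_{K+k}\quad (k=1,\dots,K).$$

Let $g(y)$ be the least cost when both arcs of pair $k$ carry flow $y_k$ for each $k$. The problem becomes that of minimizing $g$ over the box

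$$S=\{y:\ 0\le y_k\le \min(u_k,u_{K+k}),\ k=1,\dots,K\}.$$

As in [1], the convex function $g$ is taken to be real valued on $S$. It attains its minimum because the linear program has a nonempty, compact feasible region.

The network structure plays no further part. From here on, $S$ is any nonempty, closed, convex subset of $R^K$. The function $g$ is real valued and convex on $S$, and attains its minimum $g^*$ at a point $y^*$.

### 1.2 Survey of Related Literature

In 1969, Polyak [9] analyzed the step size considered here by following the squared distance from the iterates to an optimum. He also considered inexact estimates of $g^*$; see the account in [8]. In 1985, Ali, Kennington, and Shetty [1] proved the result restated below as Proposition 3. They argue by contradiction from a threshold that varies with the iteration, sum a uniform decrease in the squared distance, and then simplify the threshold.

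In 1987, Allen, Helgason, Kennington, and Shetty [2] extended Polyak's analysis for targets on either side of $g^*$. Kim, Ahn, and Cho [5] studied variable targets. Lorenz, Pfetsch, and Tillmann [7, Theorem 3] obtained the same bound as [1] with approximate projections and multipliers having a divergent sum.

The shortest arguments we know are more recent. In 2019, Hazan and Kakade [4, Lemma 3] handled the unconstrained problem with multiplier $1/2$ by separating two cases and summing in one of them. In 2025, Orabona and D'Orazio [8] interpreted Polyak's rule as a subgradient step on a squared objective gap. Their step sizes, the reciprocals of the squared subgradient norms, are the weights used below, apart from the multipliers. In 2026, Lee [6, Lemma 3.2 and Theorem 3.3] gave a brief proof by contradiction for multiplier 1 and an inexact target. His result also measures the benefit of the projection.

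### 1.3 Objective of the Investigation

Our objective is to prove the full result of [1] from the definitions by inspecting a single iteration. We retain Polyak's expansion of the squared distance. To choose the iteration, we minimize a penalized quantity and compare the minimizer with a neighbor. This is a standard device, familiar from Ekeland's variational principle [3], although we have not seen it applied to this theorem. No result from the references is needed in the proof.

## II. THE SUBGRADIENT ALGORITHM

We write inner products by juxtaposition and use the Euclidean norm. A vector $\eta$ is a *subgradient* of $g$ at $y$ if

$$\eta(y-z)\ \ge\ g(y)-g(z)\qquad\text{for all } z\in S. \tag{1}$$

Let $P[x]$ be the point of $S$ nearest to $x$.

**ALG 1 SUBGRADIENT ALGORITHM WITH A LOWER BOUND**

*Step 0 (Initialization)*

Take $y_0\in S$, a number $\bar g\le g^*$, and positive multipliers $\lambda_0,\lambda_1,\dots$. Start with $i=0$.

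*Step 1 (Find Subgradient)*

Obtain a subgradient $\eta_i$ at $y_i$. Stop if it is zero.

*Step 2 (Move to New Point)*

Compute

$$s_i=\frac{\lambda_i\,(g(y_i)-\bar g)}{\|\eta_i\|^2},\qquad y_{i+1}=P[y_i-s_i\eta_i].$$

Increase $i$ by one and repeat Step 1.

If the algorithm stops, then (1) shows that its last iterate is optimal. We need one standard property of the projection.

**Proposition 1**

For all $x\in R^K$ and $z\in S$, $\ \|P[x]-z\|\le\|x-z\|$.

**Proof**

Let $p=P[x]$. Since $S$ is convex, $\|x-p-\tau(z-p)\|^2$ is minimized over $0\le\tau\le1$ at $\tau=0$. Its derivative there is nonnegative, so $(x-p)(z-p)\le0$. Hence

$$\|x-z\|^2=\|x-p\|^2-2(x-p)(z-p)+\|z-p\|^2\ \ge\ \|z-p\|^2.\qquad∎$$

## III. THE UPPER BOUND

For $0<\beta<2$, define

$$T=\frac{2g^*-\beta\bar g}{2-\beta}=g^*+\frac{\beta}{2-\beta}\,(g^*-\bar g).$$

Note that $\bar g\le g^*\le T$.

**Proposition 2**

Suppose that ALG 1 does not stop, and that

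i) $\lambda_i\le\beta<2$ for all $i$, and

ii) the weights $w_i=\lambda_i/\|\eta_i\|^2$ have an infinite sum.

Then for every $\delta>0$ there is an $i$ with $g(y_i)\le T+\delta$.

**Proof**

Choose $i\ge 0$ to minimize

$$\Phi_i=\|y_i-y^*\|^2+(2-\beta)\,\delta^2\,(w_0+\dots+w_{i-1}).$$

The minimum exists because $\Phi_i\to\infty$. Put $v=g(y_i)$, so that $s_i=w_i(v-\bar g)\ge0$. Then

$$
\begin{aligned}
(2-\beta)\,w_i\,\delta^2
&\ \ge\ \|y_i-y^*\|^2-\|y_{i+1}-y^*\|^2 &&\text{since } \Phi_{i+1}\ge\Phi_i\\
&\ \ge\ s_i\,\big[\,2\eta_i(y_i-y^*)-s_i\|\eta_i\|^2\,\big] &&\text{by Proposition 1, expanding the square}\\
&\ \ge\ s_i\,\big[\,2(v-g^*)-\beta(v-\bar g)\,\big] &&\text{by (1) and (i)}\\
&\ =\ (2-\beta)\,w_i\,(v-\bar g)(v-T).
\end{aligned}
$$

Thus $(v-\bar g)(v-T)\le\delta^2$, so the two factors cannot both exceed $\delta$. Since $v-T\le v-\bar g$, we have $v-T\le\delta$. ∎

The theorem of [1] follows by substitution.

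**Proposition 3** (Ali, Kennington, and Shetty [1, Proposition 12])

In ALG 1, suppose that

i) $\alpha g^*\le\bar g\le g^*$, where $0\le\alpha\le1$,

ii) $0<\varepsilon\le\lambda_i\le\beta<2$ for all $i$, and

iii) $\|\eta_i\|\le C$ for all $i$.

Then there is a constant $M$ such that, for every $\delta>0$, some iterate satisfies

$$g(y_i)\ \le\ M\delta+g^*\left(\frac{2}{2-\beta}-\frac{\beta}{2-\beta}\,\alpha\right).$$

In fact, any $M>0$ may be used.

**Proof**

By (i), the right side is at least $T+M\delta$. If the algorithm stops, it does so at the value $g^*\le T$. Otherwise $w_i\ge\varepsilon/C^2$ for all $i$, and Proposition 2 applies with $M\delta$ in place of $\delta$. ∎

## IV. COMPARISON WITH EARLIER PROOFS

### 4.1 The Steps Removed

The proofs in [1], [4], and [6] use the same expansion of the squared distance as ours. Each then has three further stages:

1. Suppose that all the iterates under consideration have values above a threshold, either for a contradiction or as one of two cases.
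2. Bound the step size from below, and deduce a quantitative decrease in the squared distance at each of these iterates.
3. Accumulate the decreases and compare the total with the initial squared distance.

In Proposition 2, the choice of $i$ replaces all three. We never show that the distance decreases, and at the selected iterate it need not. We use no positive lower bound on $s_i$, because $w_i$ appears on both sides and cancels. The constants $\varepsilon$ and $C$ serve only to ensure that $\Phi$ has a minimum.

The cancellation also removes a separate case. The uniform decreases in [1] and [6] are proportional to the error in the target and vanish when $\bar g=g^*$. Both papers quote the classical result for that case. The proof above is the same for exact and inexact targets. Table 1 summarizes the comparison, with [6] translated from maximization to minimization.

**Table 1 Scope and Form of the Proofs**

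| Proof | Multipliers | Projection | Target | Form of argument |
|---|---|---|---|---|
| Ali, Kennington, and Shetty [1] | in $[\varepsilon,\beta]$ | yes | $\bar g<g^*$ | contradiction, uniform decrease, summation, conversion of threshold |
| Hazan and Kakade [4] | $1/2$ | no | $\bar g\le g^*$ | two cases, decrease at each step, summation lemma |
| Lee [6] | $1$ | yes | $\bar g<g^*$ | contradiction, uniform decrease at all late steps |
| Proposition 2 | in $(0,\beta]$, with $\sum w_i=\infty$ | yes | $\bar g\le g^*$ | one step from one selected iterate |

The arguments in [4] and [6] are already short, and they can be adapted to general multipliers, so the saving over them is modest. They also rest on the same underlying fact as ours, that a squared distance is bounded below. What we claim is a more economical deduction from the classical inequality.

### 4.2 Strength of the Bound

The following observations are not needed for Proposition 3. They show that the shorter argument retains the usual quantitative information.

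*Iteration count.* The selected index satisfies $\Phi_i\le\Phi_0=\|y_0-y^*\|^2$. Under the assumptions of Proposition 3, a run that does not stop therefore reaches $g(y_i)\le T+\delta$ at some

$$i\ \le\ \frac{C^2\,\|y_0-y^*\|^2}{(2-\beta)\,\varepsilon\,\delta^2}.$$

*Changing lower bounds.* The procedure of [1] revises its lower bound as it runs. Suppose that step $i$ uses a number $\bar g_i$ with $\bar g\le\bar g_i\le g^*$. Then $s_i=w_i(v-\bar g_i)\ge 0$, and $s_i\|\eta_i\|^2\le\beta(v-\bar g)$ still holds. The same four lines give $(v-\bar g_i)(v-T)\le\delta^2$. Since $\bar g_i\le T$, Propositions 2 and 3 remain valid.

*Sharpness.* For general convex $g$, the level $T$ cannot be lowered. Let $0\le\alpha<1$ and $\rho=\beta(1-\alpha)/(2-\beta)$. Take $g(y)=1+|y|$ on $S=[-\rho,\rho]$, with $\bar g=\alpha$, $\lambda_i=\beta$, $y_0=\rho$, and $\eta_i$ equal to the sign of $y_i$. Each step has length $\beta(1+\rho-\alpha)=2\rho$. The iterates alternate between $\rho$ and $-\rho$, and each has value $1+\rho=T$.

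## V. SUMMARY AND CONCLUSIONS

We have proved the convergence theorem of Ali, Kennington, and Shetty under its original assumptions and with its original bound. The proof selects an iterate by minimizing a penalized squared distance to an optimum. One application of the projection and subgradient inequalities at that iterate gives $(g(y_i)-\bar g)(g(y_i)-T)\le\delta^2$, from which the theorem follows. The same argument covers an exact target, changing lower bounds, and the usual iteration count.

## REFERENCES

1. Ali, I., J. Kennington, and B. Shetty, "The Equal Flow Problem", Research Report CCS 511, Center for Cybernetic Studies, The University of Texas at Austin, (1985).

2. Allen, E., R. Helgason, J. Kennington, and B. Shetty, "A Generalization of Polyak's Convergence Result for Subgradient Optimization", *Mathematical Programming*, 37, 309-317, (1987).

3. Ekeland, I., "On the Variational Principle", *Journal of Mathematical Analysis and Applications*, 47, 324-353, (1974).

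4. Hazan, E., and S. Kakade, "Revisiting the Polyak Step Size", arXiv:1905.00313, (2019).

5. Kim, S., H. Ahn, and S. Cho, "Variable Target Value Subgradient Method", *Mathematical Programming*, 49, 359-369, (1991).

6. Lee, J., "Projection Compensates for an Overestimated Polyak Target", arXiv:2612.04757, (2026).

7. Lorenz, D., M. Pfetsch, and A. Tillmann, "An Infeasible-Point Subgradient Method Using Adaptive Approximate Projections", arXiv:1104.5351, (2011).

8. Orabona, F., and R. D'Orazio, "New Perspectives on the Polyak Stepsize: Surrogate Functions and Negative Results", arXiv:2505.20219, (2025).

9. Polyak, B., "Minimization of Unsmooth Functionals", *U.S.S.R. Computational Mathematics and Mathematical Physics*, 9, 14-29, (1969).
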